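# Trading Random Bits for Features in Minimax Optimal Kernel Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features reduce the cost of the spectral regularized kernel two-sample test, and the resulting test is known to be minimax optimal when its power is averaged over a fresh draw of the features. In this paper, we determine, up to a logarithm, how much of this randomness is needed. We consider a family of kernels on $\mathbb R^d$, $d\ge2$, that includes the Gaussian and Laplace kernels. We assume eigenvalue decay of order $\beta>1$, smoothness $\theta>1/2$, and a weak moment condition. Let $D_n=n^{2/(1+4\theta\beta)}$, where $n$ is the order of the sample sizes, and suppose the feature map is drawn from a list of $J$ continuous maps fixed in advance. We show that a permutation test based on a weighted U-statistic of $l$ such features cannot attain the minimax rate unless $l\gtrsim D_n\max\{1,d/J\}$. We then show that $l\asymp D_n(1+d\log(nd)/J)$ features suffice. Thus, up to the logarithm, each of the first $\log_2d$ random bits halves the number of features, and further bits do not help. Finally, a single draw of $dD_n^\beta$ random Fourier features, up to logarithmic factors, is optimal against all alternatives at once. For the Gaussian kernel and polynomially conditioned weights, this number is also necessary up to logarithmic factors.

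## 1 Introduction

The spectral regularized test of Hagrass et al. (2024) compares two kernel mean embeddings after whitening them by a regularized covariance operator. It attains the minimax separation $n^{-4\theta\beta/(1+4\theta\beta)}$ over a natural class of smooth alternatives, at cubic cost. Mukherjee and Sriperumbudur (2025) lowered the cost by using $l$ random Fourier features (RFF; Rahimi and Recht, 2007). They proved that the rate is retained once
$$l\gtrsim D_n^{\beta+1},\qquad D_n:=n^{2/(1+4\theta\beta)}.$$
This count does not involve the dimension of the data.

In that guarantee, the pair of distributions is fixed first and the features are drawn afterwards. The order is often the reverse. Features may be drawn once and stored, published so that several sites can compute compatible summaries, or replaced by a deterministic embedding. One then wants a single feature map, or a short list of maps, that serves every pair of distributions. We ask how far the guarantee can be strengthened in this direction.

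### 1.1 Contributions

All results concern the kernels and alternatives of Section 3.1, with $d\ge2$ and $\theta>1/2$.

(i) *Lower bounds.* Suppose the test draws one of $J$ continuous, data-independent maps into $\mathbb R^l$. If $Jl$ is below a constant multiple of $dD_n$, or if $l=o(D_n)$, there is an alternative at the minimax separation against which the power is at most $\alpha+o(1)$. This holds for every weight matrix computed from the held-out pooled sample, hence for every spectral regularizer (Theorem 1).

(ii) *A matching test.* There is a list of $J$ maps with $l\asymp D_n(1+d\log(nd)/J)$ for which the spectral regularized test is minimax optimal (Theorem 2). Consequently, to use only $O(D_n)$ features, $\log_2d-O(1)$ random bits are necessary and $\log_2d+\log_2\log(nd)+O(1)$ are sufficient (Corollary 3).

(iii) *A single draw of RFF.* With high probability, one draw of order $dD_n^\beta\log^3(nd)$ frequencies is optimal against all alternatives simultaneously. For the Gaussian kernel and polynomially conditioned weights, this is sharp up to logarithms (Theorem 4). In that case, the count $D_n^{\beta+1}$ remains sufficient conditionally on the draw exactly when $d\lesssim D_n$, up to logarithms.

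### 1.2 Related work

Choi and Kim (2024) showed that the unregularized RFF test is inconsistent with a bounded number of features, and gave sufficient counts averaged over the draw. Choi et al. (2026) approximate the unregularized statistic deterministically, at a cost exponential in $d$. Liu et al. (2018) bounded the number of random projections needed for testing in regression, which is the analogue of our bound $l\gtrsim D_n$. None of these works quantifies the randomness needed.

The closest trade-off we know is that of Acharya et al. (2020), between shared random bits and sample size in distributed testing of discrete distributions. The principle that a short list of seeds can replace full randomness goes back to Newman (1991).

Uniform guarantees for feature means are studied in compressive learning. For separated mixtures of $k$ components, about $k^2d$ Fourier features are known to suffice (Gribonval et al., 2021; Belhadji and Gribonval, 2024), and we borrow the use of dipoles from that literature. Amir et al. (2023) showed by a topological argument that about $kd$ continuous features are needed to identify measures with $k$ atoms. Our lower bound uses a similar dimension count. It must also keep the undetected pair in the smoothness class and bound the power of the test.

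Our upper bounds use the standard union bound over subspaces (Baraniuk et al., 2008), a ridge approximation argument in the style of Rudi and Rosasco (2017), and the published results listed in Section 2. The main new step is a potential argument (Lemma A.4). It shows that most maps on the list are adequate for any given alternative, although each map may be too short to be adequate for all.

Section 2 fixes notation and Section 3 describes the problem. The results are stated in Section 4, discussed in Section 5 and proved in Section 6. Technical results are in the appendix.

## 2 Definitions, notations, and preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $K$, and let $\psi(x)=K(\cdot,x)$. For distributions $P,Q$, put $R=(P+Q)/2$ and $u=dP/dR-1$, so that $P=(1+u)R$ and $Q=(1-u)R$. We write $\|u\|$ for the $L^2(R)$ norm.

Let $\mathfrak I:\mathcal H\to L^2(R)$ be the map $h\mapsto h-\int h\,dR$. The integral operator $\mathcal T=\mathfrak I\mathfrak I^*$ and the covariance operator $\mathfrak I^*\mathfrak I$ have the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

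The constants $c,C>0$ may change from line to line. They may depend on the fixed parameters in Section 3 and on the error probabilities, but not on $n,d,l,J,D,\Delta$ or $m$.

We use the following known results.

**(T1)** (Borsuk–Ulam.) If $q<p$, a continuous odd map from the unit sphere of $\mathbb R^p$ to $\mathbb R^q$ has a zero.

**(T2)** (Berry–Esseen.) A sum of independent centered variables bounded by $b$, with total variance $\sigma^2>0$, is within $Cb/\sigma$ of $N(0,\sigma^2)$ in Kolmogorov distance.

**(T3)** (Davidson and Szarek, 2001, Theorem II.13.) Let an $l\times p$ matrix, $p\le l$, have independent $N(0,1/l)$ entries. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $(\sqrt p+t)/\sqrt l$ of $1$.

**(T4)** (Guruswami and Sinop, 2012.) Every real matrix has a set of at most $2p-1$ columns such that projecting onto their span gives a squared Frobenius error at most twice that of the best rank-$p$ approximation.

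**(T5)** (Oliveira, 2010, Lemma 1.) If $y_1,\dots,y_n$ are i.i.d. vectors with $\|y_1\|^2\le b$ and $\|\mathbb Ey_1y_1^\top\|\le1$, then $\|n^{-1}\sum_iy_iy_i^\top-\mathbb Ey_1y_1^\top\|\le1/8$ with probability at least $1-Cn^2e^{-cn/b}$.

**(T6)** (Brugiapaglia et al., 2021, Theorem 1.1, at a fixed accuracy.) Let $X_1,\dots,X_l\in\mathbb C^N$ be i.i.d. with coordinates of modulus at most $1$, and let $0<\lambda\le1$. Let $\mathcal S$ be a set of vectors $v$ with $\lambda\|v\|_1^2\le1$ and $\mathbb E|\langle v,X_1\rangle|^2\le1$. If $l\ge C\lambda^{-1}\log(eN)\log^2(2/\lambda)$, then with probability at least $1-2e^{-cl\lambda}$,
$$\sup_{v\in\mathcal S}\Big|\frac1l\sum_i|\langle v,X_i\rangle|^2-\mathbb E|\langle v,X_1\rangle|^2\Big|\le\frac12 .$$

## 3 Problem setup

### 3.1 Minimax testing

We observe $2n$ i.i.d. points from $P$ and, independently, $2n$ from $Q$, where $n\ge8$. We test $P=Q$ at level $\alpha$ under the following assumption on the kernel.

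**$(A_0)$** $K(x,y)=\upsilon(x-y)$ is a continuous kernel on $\mathbb R^d$, $d\ge2$, with $\upsilon(0)=1$. The function $\upsilon$ is invariant under the reflection $(x_1,x_2,\dots,x_d)\mapsto(x_1,-x_2,\dots,-x_d)$. For some $C_0\ge1$,
$$1-\upsilon(x)\le C_0\|x\|_1,\qquad|\upsilon(x)|\le C_0\|x\|_2^{-2}.$$

The Gaussian kernel $e^{-\|x-y\|_2^2/2}$ and the Laplace kernel $e^{-\|x-y\|_1}$ satisfy $(A_0)$ with $C_0=1$ in every dimension.

Fix $\beta>1$, $\theta>1/2$, $0<a<\beta-1$, and a constant $A$ that is large enough in terms of $\beta,a,C_0$. The class $\mathcal P_\Delta$ consists of the pairs $(P,Q)$ such that
$$\lambda_i\le Ai^{-\beta}\ \ (i\ge1),\qquad\int\|x\|_2^a\,dR\le A,\qquad u\in\{\mathcal T^\theta f:\|f\|\le1\},\qquad\|u\|^2\ge\Delta .$$
This is the polynomial-decay class of Mukherjee and Sriperumbudur (2025), with a fixed source radius and an added moment condition. The pairs in our lower bounds also satisfy their two-sided condition $\lambda_i\asymp i^{-\beta}$. Set
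$$\Delta_n:=n^{-4\theta\beta/(1+4\theta\beta)}=D_n^{-2\theta\beta}=\sqrt{D_n}/n .$$

### 3.2 Feature-based permutation tests

The first $n$ points of each sample form the pooled sample $U_1,\dots,U_{2n}$, with labels $s_i=1$ for $P$ and $s_i=-1$ for $Q$. The remaining points are mixed by fair coins to give $Z_1,\dots,Z_n$, which are i.i.d. from $R$.

Take a map $\Phi:\mathbb R^d\to\mathbb R^l$, a symmetric matrix $W$, and a sign vector $\varepsilon\in\{\pm1\}^{2n}$ with zero sum. Define
$$\hat\eta_W(\varepsilon)=\sum_{i\ne j}\kappa(\varepsilon_i\varepsilon_j)\,\Phi(U_i)^\top W\Phi(U_j),\qquad\kappa(1)=\frac1{n(n-1)},\quad\kappa(-1)=-\frac1{n^2}.$$
Given $B$ independent uniformly random such vectors $\varepsilon^1,\dots,\varepsilon^B$, the permutation p-value is
$$p_W=\frac{1+\#\{b:\hat\eta_W(\varepsilon^b)\ge\hat\eta_W(s)\}}{B+1}.$$

A *quadratic test with $m$ weights* rejects when $\min_{t\le m}p_{W_t}\le\alpha/m$. The matrices $W_t$ may be arbitrary measurable functions of $\Phi$, of $Z_1,\dots,Z_n$, and even of $R$. Every such test has level $\alpha$.

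The *spectral regularized test* has $m=1$ and $W=g_\lambda(\hat\Sigma)$. Here $\hat\Sigma$ is the unbiased sample covariance of the $\Phi(Z_i)$, and $c\le(x+\lambda)g_\lambda(x)\le C$ for $x\ge0$. The Tikhonov and Showalter regularizers qualify. This is the statistic of Mukherjee and Sriperumbudur (2025), which we calibrate by the p-value in place of an empirical quantile. Their adaptation over $\lambda$ corresponds to $m=O(\log n)$.

An *$(l,J)$-scheme* is a list of $J$ continuous maps $\mathbb R^d\to\mathbb R^l$, fixed before $(P,Q)$. The test draws $\Phi$ uniformly from the list, independently of the data. It therefore spends $\log_2J$ random bits on its features, and $J=1$ means fixed features.

## 4 Random bits versus features

Throughout, $(A_0)$ is assumed and $c_\theta:=(2\theta-1)/(40\theta)$.

### 4.1 Lower bounds

**Theorem 1 (Necessary number of features).** *Let $1/n\le\Delta\le8^{-2\theta\beta}$ and $D=\Delta^{-1/(2\theta\beta)}$. Consider any quadratic test with $m$ weights and any number of permutations.*

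*(i) If it uses an $(l,J)$-scheme with $Jl<dD/32$, then its power against some pair in $\mathcal P_\Delta$ is at most $\alpha+Cm\Delta^{c_\theta}$.*

*(ii) If it uses any data-independent random map into $\mathbb R^l$, then its power against some pair in $\mathcal P_\Delta$ is at most*
$$\alpha+Cm\big[\Delta^{c_\theta}+(\sqrt l\,n\Delta/D)^{1/12}\big].$$

*(iii) Any level-$\alpha$ test, quadratic or not, has power at most $\alpha+\frac12(e^{128n^2\Delta^2/D}-1)^{1/2}$ against some pair in $\mathcal P_\Delta$.*

Part (iii) is the usual minimax bound. It confirms that $\Delta_n$ cannot be improved on our class.

### 4.2 A test with few random bits

**Theorem 2 (Sufficient number of features).** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $D,J,l$ be positive integers with*
$$D^\beta\le\frac n{C\log n},\qquad l\ge CD\Big(1+\frac{d\log(nd)}J\Big).$$
*Then there is an $(l,J)$-scheme for which the spectral regularized test, with $\lambda=D^{-\beta}$ and $B\ge2/\alpha$, has power at least $1-\delta$ against every pair in $\mathcal P_\Delta$, where*
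$$\Delta=C\big(D^{-2\theta\beta}+\sqrt D/n\big).$$

Fix $\delta<1-\alpha$. Call a sequence of tests *rate optimal* if, for some constant $C'\ge1$ and all large $n$, its power is at least $1-\delta$ throughout $\mathcal P_{C'\Delta_n}$.

**Corollary 3 (The trade-off).** *Let $d\ge2$ and $J\ge1$ depend arbitrarily on $n$. A rate optimal quadratic test with one weight, based on an $(l,J)$-scheme, must have*
$$l\gtrsim D_n\max\{1,d/J\}.$$
*Such a test exists with $l\asymp D_n\big(1+d\log(nd)/J\big)$.*

### 4.3 A single draw of random Fourier features

Let $\Xi$ be the spectral distribution of $K$. Frequencies $\omega_1,\dots,\omega_l$ define the map
$$\Phi(x)=l^{-1/2}(\cos\omega_i^\top x,\ \sin\omega_i^\top x)_{i\le l}.$$
In the next result, power is conditional on the frequencies.

**Theorem 4 (RFF conditionally on the draw).**

*(i) For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $D,\lambda,B,\Delta$ be as in Theorem 2, and draw $l\ge CdD^\beta\log^3(nd)$ frequencies independently from $\Xi$. With probability at least $1-\delta$ over the draw, the spectral regularized test has power at least $1-\delta$ against every pair in $\mathcal P_\Delta$.*

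*(ii) Let $K$ be the Gaussian kernel, and let each $\omega_i$ be $N(0,I_d)$, with arbitrary dependence among them. Fix $\gamma_0>0$, let $n$ be large, let $1/n\le\Delta\le n^{-1/2}$, and suppose*
$$l\le d\,\Delta^{-1/(2\theta)}(\log n)^{-4\beta-1}.$$
*With probability at least $1-C/\log n$ over the draw, there is a pair in $\mathcal P_\Delta$ with the following property. Every quadratic test whose $m$ weights are positive definite, with condition numbers at most $n^{\gamma_0}$, has power at most $\alpha+Cm\Delta^{c_\theta}$ against it.*

At $\Delta\asymp\Delta_n$, both thresholds equal $dD_n^\beta$ up to logarithms. Part (ii) covers every spectral regularized test with $\lambda$ bounded below by a power of $1/n$. It also covers orthogonal and other coupled draws with Gaussian marginals.

## 5 Conclusion

For quadratic tests, the number of features needed for minimax optimality is $D_n\max\{1,d/J\}$, up to one logarithm. A dimension-free feature count is therefore a consequence of randomization, and about $\log_2d$ bits of it are enough.

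The logarithmic gaps remain open. The feature lower bounds do not cover data-dependent features such as Nyström features, or tests that process the individual feature vectors arbitrarily. The scheme in Theorem 2 comes from a probabilistic construction on a fine grid, and we do not claim that it is cheap to evaluate. The features in Theorem 4 have the usual cost.

## 6 Proofs

The lower bounds use the following pairs. Let $L=4\sqrt{C_0}$, $k\ge1$ and $r=k^{-\beta}/4$. Let $E$ consist of $2k$ points $x_j^\pm=t_je_1\pm y_j$, where the $t_j$ are distinct, $0\ne y_j\perp e_1$, and $\|x_j^\pm\|_2\le3Lk$. For a unit vector $f\in\mathbb R^k$, put
$$R=r\sum_{x\in E}\delta_x+\frac{1-2kr}{\sum_{i\ge1}i^{-\beta}}\sum_{i\ge1}i^{-\beta}\delta_{iLe_1},\qquad u(x_j^\pm)=\pm f_j\sqrt{\frac\Delta{2r}},\tag{1}$$
with $u=0$ off $E$. Let $P=(1+u)R$ and $Q=(1-u)R$. Write $\varrho$ for the uniform distribution on $E$, and set
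$$\mathbf K_{ij}=K(x_i^+,x_j^+)-K(x_i^+,x_j^-).$$
Call the configuration *admissible* if $\mathbf K\succeq\mu I$ for some $\mu\le1$ with $r\mu\ge\Delta^{1/(2\theta)}$. By Lemma A.1, admissible configurations give pairs in $\mathcal P_\Delta$.

The upper bounds use the following notion, with $\lambda=D^{-\beta}$. Let $h\in\mathcal H$. A map $\Phi$ with $\|\Phi\|\le3$ is *$C_1$-adequate for $(R,h)$* if there are a subspace $V$ of dimension at most $C_1D$ and a vector $w$ such that
$$\int\operatorname{dist}^2(\Phi,V)\,dR\le C_1D\lambda,\qquad\int(h-w^\top\Phi)^2dR+\lambda\|w\|^2\le C_1\lambda\|h\|_{\mathcal H}^2.\tag{2}$$

### 6.1 Proof of Theorem 1

Take $k=\lfloor8^{-1/\beta}D\rfloor\ge D/16$, $t_j=jL$ and $\|y_j\|_2=L$. By $(A_0)$, the diagonal entries of $\mathbf K$ are at least $63/64$. The off-diagonal absolute row sums are at most $4C_0L^{-2}\sum_{i\ge1}i^{-2}<0.42$. Hence $\mathbf K\succeq I/2$. Since $r/2\ge\Delta^{1/(2\theta)}$, the configuration is admissible for all directions of the $y_j$.

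*(i)* Stack the $J$ maps into one continuous map $\mathbf\Phi:\mathbb R^d\to\mathbb R^{Jl}$. For $v=(v_1,\dots,v_k)$ on the unit sphere of $(e_1^\perp)^k$, define
$$\mathbf b(v)=\sum_j\|v_j\|\Big[\mathbf\Phi\Big(jLe_1+L\frac{v_j}{\|v_j\|}\Big)-\mathbf\Phi\Big(jLe_1-L\frac{v_j}{\|v_j\|}\Big)\Big].$$
A term with $v_j=0$ is taken to be zero. The map $\mathbf b$ is odd. It is continuous because $\mathbf\Phi$ is continuous and bounded on compact sets.

Since $Jl<dD/32\le(d-1)k$, (T1) gives a zero $v$ of $\mathbf b$. Set $f_j=\|v_j\|$ and $y_j=Lv_j/\|v_j\|$, with any direction if $v_j=0$. Then $\int\Phi u\,d\varrho=0$ for every map on the list, and Lemma A.2(a) applies.

*(ii)* Take $y_j=Le_2$, and draw $f$ uniformly from $\{\pm k^{-1/2}\}^k$. Apply Lemma A.2(c) conditionally on $\Phi$ and average over $\Phi$. Some value of $f$ gives power at most the average.

*(iii)* Use the same random $f$, and let $u'$ be an independent copy of $u$. The likelihood ratio of the mixture with respect to the null $P=Q=R$ has second moment
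$$\mathbb E(1+\langle u,u'\rangle)^{4n}\le\mathbb E\,e^{4n\langle u,u'\rangle}\le e^{8n^2\Delta^2/k}.$$
The claim follows because total variation is at most half the square root of the $\chi^2$ divergence. ∎

### 6.2 Proof of Theorem 2

Let $\mathcal B$ be the centered Euclidean ball of radius $(An)^{1/a}$. By the moment condition, $R(\mathcal B^c)\le1/n$. Choose a finite grid $\mathcal Z$ such that the open $\ell_1$-balls of radius $1/(nd)$ around its points cover $\mathcal B$, with
$$\log(|\mathcal Z|+1)\le Cd\log(nd).$$
Let $(\chi_z)_{z\in\mathcal Z}$ be a continuous partition of unity on $\mathcal B$ subordinate to this cover. Extend it to $\mathbb R^d$ by composing with the projection onto $\mathcal B$. These objects do not depend on $(P,Q)$.

Given $X\sim R$, let $X'=z$ with probability $\chi_z(X)$, and let $R'$ be the law of $X'$. By $(A_0)$,
$$\mathbb E\|\psi(X)-\psi(X')\|^2\le C/n\le C\lambda.\tag{3}$$
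Let $\lambda_i'$ be the eigenvalues of $\int\psi\otimes\psi\,dR'$. Project $\psi(X')$ onto the span of $\int\psi\,dR$ and the top $D$ eigenvectors of the covariance operator of $R$. This gives
$$\sum_{i>D+1}\lambda_i'\le2\sum_{i>D}\lambda_i+C\lambda\le CD\lambda.\tag{4}$$

Take the maps $\phi_1,\dots,\phi_J$ on $\mathcal Z$ from Lemma A.4, with $\delta/2$ in place of $\delta$. Define the continuous maps
$$\Phi_j(x)=\sum_z\chi_z(x)\phi_j(z),$$
so that $\Phi_j(X)=\mathbb E[\phi_j(X')\mid X]$. By Jensen's inequality and (3), if $\phi_j$ is adequate for $(R',h)$, then $\Phi_j$ is adequate for $(R,h)$ with a larger constant.

Hence there is a constant $C_1$ such that, for every pair in the class and every $h$, at least $(1-\delta/2)J$ of the maps are $C_1$-adequate. Proposition A.3 completes the proof. ∎

### 6.3 Proof of Corollary 3

For sufficiency, take $D=\lceil D_n\rceil$ in Theorem 2. The condition on $D^\beta$ holds for large $n$ because $2\beta<1+4\theta\beta$.

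For necessity, take $\Delta=C'\Delta_n$ in Theorem 1. Then $D\asymp D_n$, $\Delta\to0$ and $\sqrt l\,n\Delta/D\asymp\sqrt{l/D_n}$. Part (i) forces $Jl\gtrsim dD_n$, and part (ii) forces $l\gtrsim D_n$. ∎

### 6.4 Proof of Theorem 4

*(i)* Keep $\mathcal Z$, $X'$ and $R'$ from Section 6.2. For $v\in\mathbb R^{\mathcal Z}$, write $\|v\|_K=\|\sum_zv_z\psi(z)\|$ and $\|v\|_\Phi=\|\sum_zv_z\Phi(z)\|$.

Apply (T6) to the vectors $(e^{\mathrm i\omega_j^\top z})_{z\in\mathcal Z}$ and the set $\mathcal S=\{v:\|v\|_K^2+\lambda\|v\|_1^2\le1\}$. With probability at least $1-\delta/2$,
$$\big|\|v\|_\Phi^2-\|v\|_K^2\big|\le\tfrac12\big(\|v\|_K^2+\lambda\|v\|_1^2\big)\quad\text{for all }v.\tag{5}$$

Next let $\rho=1/(nd)$. If $\|x-z\|_1\le\rho$, then
$$\|\Phi(x)-\Phi(z)\|^2\le\frac1l\sum_{i\le l}\sum_{t\le d}\min\{4,\rho^2\omega_{it}^2\}.$$
Since $\min\{4,y^2\}\le C(1-\sin y/y)$, each summand has expectation at most
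$$\frac C\rho\int_0^\rho(1-\upsilon(ye_t))\,dy\le C\rho .$$
So, with probability at least $1-\delta/2$, the double sum divided by $l$ is at most $C/n$. Work on the intersection of the two events. There, (3) also holds with $\Phi$ in place of $\psi$, for every pair in the class.

Fix a pair and $h\in\mathcal H$. Let $\Upsilon$ and $\Upsilon_\Phi$ be the uncentered integral operators on $L^2(R')$ of the kernels $K$ and $\Phi^\top\Phi$. Taking $v=fR'$ in (5), and using $\|v\|_1\le\|f\|_{L^2(R')}$, gives $\Upsilon\preceq2(\Upsilon_\Phi+\lambda I)$. Also $h\otimes h\preceq\|h\|_{\mathcal H}^2\Upsilon$ on $L^2(R')$. Therefore
$$\min_w\Big\{\int(h-w^\top\Phi)^2dR'+\lambda\|w\|^2\Big\}=\lambda\langle h,(\Upsilon_\Phi+\lambda I)^{-1}h\rangle\le2\lambda\|h\|_{\mathcal H}^2 .$$

Let $f_i$, $i\le D+1$, be the leading orthonormal eigenfunctions of $\Upsilon$, or all of them if there are fewer. Let $V$ be the span of the vectors $\int f_i\Phi\,dR'$, and put $v^x=\delta_x-\sum_if_i(x)f_iR'$. Then $\operatorname{dist}(\Phi(x),V)\le\|v^x\|_\Phi$, and
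$$\int\|v^x\|_K^2\,dR'(x)=\sum_{i>D+1}\lambda_i',\qquad\int\|v^x\|_1^2\,dR'(x)\le2+2(D+1).$$
By (4) and (5), $\int\operatorname{dist}^2(\Phi,V)\,dR'\le CD\lambda$.

Thus $\Phi$ is adequate for $(R',h)$. By (3) for $\psi$ and for $\Phi$, it is adequate for $(R,h)$. The constant is the same for all pairs and all $h$, so Proposition A.3 applies.

*(ii)* Let $q=\lceil\log^4n\rceil$ and $k=2q+1$, and index the points of $E$ by $|j|\le q$. Define $T>0$ by
$$re^{-T^2/2}=\Delta^{1/(2\theta)},$$
so that $T^2\asymp\log n$. Take $t_j=j\pi/T$ and $y_j=y$, where $y\perp e_1$ is a unit vector chosen below.

The matrix $\mathbf K$ is Toeplitz. By Poisson summation, its symbol at $\vartheta\in[-\pi,\pi]$ is
$$(1-e^{-2})\sqrt{2/\pi}\;T\sum_{p\in\mathbb Z}e^{-T^2(\vartheta+2\pi p)^2/(2\pi^2)}\ \ge\ e^{-T^2/2}.$$
Hence the configuration is admissible.

Call $\omega_i$ *high* if $|\omega_{i1}|>T-1/T$. This has probability at most
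$$e^{1-T^2/2}\le C\Delta^{1/(2\theta)}\log^{4\beta}n .$$
By Markov's inequality, outside an event of probability $C/\log n$, both of the following hold:

- at most $d-2$ frequencies are high;
- at least half of the frequencies satisfy $1/n\le|\omega_{i1}|\le T$.

Choose $y$ orthogonal to $e_1$ and to all high frequencies.

Let $f$ be the unit vector proportional to $\big((-1)^j4^{-q}\binom{2q}{q+j}\big)_{|j|\le q}$. Before normalization, this vector has $\ell_1$ norm $1$ and Fourier series $\sin^{2q}(\vartheta/2)$. Hence
$$\Big|\int e^{\mathrm i\omega^\top x}u\,d\varrho\Big|\le|\sin(\omega^\top y)|\,\sin^{2q}\Big(\frac{\pi\omega^\top e_1}{2T}\Big).$$
The first factor vanishes at the high frequencies. At the other frequencies, the second factor is at most $\cos^{2q}(\pi/(2T^2))\le e^{-2q/T^4}$. So
$$\Big\|\int\Phi u\,d\varrho\Big\|\le e^{-c\log^2n}.$$

On the other hand,
$$\|\Phi(x_0^+)-\Phi(x_1^+)\|^2=\frac4l\sum_i\sin^2\Big(\frac{\pi\omega_{i1}}{2T}\Big)\ge\frac2{(nT)^2}.$$
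The total variance of $\Phi$ under $\varrho$ is therefore at least $1/(2kn^2T^2)$. Lemma A.2(b) applies for large $n$. ∎

## A Technical results

**Lemma A.1.** *Let $1/n\le\Delta\le1$ and $\tau=\Delta^{1/2-1/(4\theta)}$. For an admissible configuration, the pair (1) belongs to $\mathcal P_\Delta$ and has $\lambda_i\asymp i^{-\beta}$. Moreover, $\|u\|_\infty\le\tau$ and $nr\ge\tau^{-2}$.*

*Proof.* The last two claims follow from $r\ge\Delta^{1/(2\theta)}$ and $n\ge1/\Delta$. Since $\tau\le1$ and $\int u\,dR=0$, both $P$ and $Q$ are probability measures. Clearly $\|u\|^2=\Delta$. The moment of order $a$ is at most $k^{1-\beta}(3Lk)^a+L^a\sum_ii^{a-\beta}\le A$.

Split $\int\psi\otimes\psi\,dR$ into the contributions of the axis points and of $E$. By $(A_0)$, the Gram matrix of the axis points lies between $I/2$ and $3I/2$. So the first contribution has eigenvalues of order $i^{-\beta}$.

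The second contribution has rank at most $2k$ and trace $k^{1-\beta}/2$. For $i\le2k$, its $i$-th eigenvalue is thus at most $k^{1-\beta}/(2i)\le2^{\beta-2}i^{-\beta}$. Centering is a rank-one perturbation, so Weyl's inequalities give $\lambda_i\asymp i^{-\beta}$, with constants depending only on $\beta$.

The reflection in $(A_0)$ preserves $K$ and $R$. Hence $\mathcal T$ preserves the $k$-dimensional space of odd functions in $L^2(R)$, on which it acts as $r\mathbf K$. This space contains $u$, so $\|\mathcal T^{-\theta}u\|^2\le(r\mu)^{-2\theta}\Delta\le1$. ∎

**Lemma A.2.** *In the setting of Lemma A.1, fix $\Phi:\mathbb R^d\to\mathbb R^l$ and a quadratic test with $m$ weights. Let $\operatorname{Var}_\varrho\Phi=\int\|\Phi-\int\Phi\,d\varrho\|^2d\varrho$.*

*(a) If $\int\Phi u\,d\varrho=0$, the power is at most $\alpha+Cm\Delta^{c_\theta}$.*

*(b) The same bound holds if $\|\Phi\|\le1$, the weights are positive definite with condition numbers at most $n^{\gamma_0}$, and $\|\int\Phi u\,d\varrho\|\le n^{-\gamma_0-6}\operatorname{Var}_\varrho\Phi$.*

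*(c) If $f$ is uniform on $\{\pm k^{-1/2}\}^k$, the power averaged over $f$ is at most*
$$\alpha+Cm\big[\Delta^{c_\theta}+(\sqrt l\,n\Delta/k)^{1/12}\big].$$

*Proof.* We couple the data to a null sample and show that a permutation rarely compares differently on the two samples.

*Step 1: coupling.* Let $I=\{i:U_i\in E\}$. The joint law of $I$, $(U_i)_{i\notin I}$ and $(Z_i)$ does not depend on $u$. Put $U_i'=U_i$ for $i\notin I$. For $i\in I$, couple $U_i\sim(1+s_iu)\varrho$ maximally with $U_i'\sim\varrho$, independently over $i$. Then the $U_i'$ are i.i.d. from $R$.

Fix one weight $W$ and one random sign vector $\varepsilon$. Let $F=\hat\eta_W(s)-\hat\eta_W(\varepsilon)$, and let $F'$ be the same quantity computed from $U'$. Condition on $W$, $\varepsilon$, $I$ and $(U_i)_{i\notin I}$.

The set $I$ splits into four groups according to $(s_i,\varepsilon_i)$. Each group size has mean $\nu=nkr$ and variance at most $2\nu$. Outside an event of probability $C/\nu\le C\tau^2$, all four sizes lie in $[\nu/2,2\nu]$. We assume this from now on.

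Let $\mathcal V$ be the space of mean-zero functions in $L^2(\varrho)$. For $x\in E$, let $\xi(x)\in\mathcal V$ represent evaluation at $x$. Under $\varrho$, the vector $\xi$ has mean zero and identity covariance, and $\|\xi\|^2\le2k$.

Define $Mg=\int\Phi g\,d\varrho$ for $g\in\mathcal V$, and let $\Omega=M^*WM$. On $E$ we have $\Phi=\int\Phi\,d\varrho+M\xi$. Therefore $F=\mathcal F((\xi(U_i))_{i\in I})$ and $F'=\mathcal F((\xi_i')_{i\in I})$, where $\xi_i'=\xi(U_i')$ and
$$\mathcal F(\xi)=a_0+\sum_i\langle a_i,\xi_i\rangle+\sum_{i<j}\kappa_{ij}\langle\xi_i,\Omega\xi_j\rangle,\qquad\kappa_{ij}=2\kappa(s_is_j)-2\kappa(\varepsilon_i\varepsilon_j).$$
The vectors $a_i$ lie in the range of $M^*$. Both $a_i$ and $\kappa_{ij}$ depend only on the groups of their indices, and $\kappa_{ij}=0$ within a group. The conditional variance of $F'$ is
$$\sigma^2=\sum_i\|a_i\|^2+\|\Omega\|_{HS}^2\sum_{i<j}\kappa_{ij}^2 .$$
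If $\sigma=0$, then $F=F'$. Assume $\sigma>0$.

*Step 2: the centered part.* Let $\zeta_i=\xi(U_i)-s_iu$. Given $u$, the pairs $(\zeta_i,\xi_i')$ are independent and centered. For $g\in\mathcal V$,
$$\mathbb E\langle\zeta_i,g\rangle^2\le2\|g\|^2,\qquad\mathbb E\langle\zeta_i-\xi_i',g\rangle^2\le2\int g^2|u|\,d\varrho\le2\tau\|g\|^2 .$$
Terms of $\mathcal F(\zeta)-\mathcal F(\xi')$ with different index sets are orthogonal. Hence
$$\mathbb E(\mathcal F(\zeta)-F')^2\le C\tau\sigma^2.\tag{6}$$

*Step 3: anti-concentration.* We claim that for $0<\gamma\le1$,
$$\mathbb P(|F'|\le\gamma\sigma)\le C(\sqrt\gamma+\tau).\tag{7}$$
The numbers $\|a_i\|^2+\|\Omega\|_{HS}^2\sum_{j\ne i}\kappa_{ij}^2$ sum to at least $\sigma^2$. So there is a group $I_0$ on which they are at least $\sigma^2/(8\nu)$. Given the other groups, $F'$ is a constant plus $\sum_{i\in I_0}\langle v,\xi_i'\rangle$. Here, for any $i\in I_0$,
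$$v=a_i+\sum_{j\in I\setminus I_0}\kappa_{ij}\Omega\xi_j',\qquad\mathbb E\|v\|^2\ge\frac{\sigma^2}{8\nu}.$$

Each coordinate $v_t$ of $v$ in an orthonormal basis is a constant plus a sum of independent centered variables. Each summand is bounded by $\sqrt{2k}$ times its standard deviation, and its law is repeated at least $\nu/2$ times. By (T2), $v_t$ is constant or is within $C\sqrt{k/\nu}\le C\tau$ of the Gaussian law with the same mean and variance.

A nonzero Gaussian variable $N$, with any mean, satisfies $\mathbb P(N^2\le\gamma\,\mathbb EN^2)\le C\sqrt\gamma$. Hence
$$\mathbb P(v_t^2<\gamma\,\mathbb Ev_t^2)\le C(\sqrt\gamma+\tau).$$
If $\|v\|^2<\frac\gamma2\mathbb E\|v\|^2$, then the coordinates with $v_t^2<\gamma\,\mathbb Ev_t^2$ carry at least half of $\sum_t\mathbb Ev_t^2$. By Markov's inequality, this has probability at most $C(\sqrt\gamma+\tau)$.

Otherwise, the sum over $I_0$ has conditional variance at least $\gamma\sigma^2/32$. A second application of (T2) gives (7).

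*Step 4: the drift.* Put
$$\Gamma:=F-\mathcal F(\zeta)=\sum_is_i\langle a_i,u\rangle+\langle u,\Omega u\rangle\sum_{i<j}\kappa_{ij}s_is_j+\sum_{i\ne j}\kappa_{ij}s_i\langle\Omega u,\zeta_j\rangle .$$
In each case, we find $\gamma\in[\tau^{2/5},1]$ such that
$$\mathbb P(|\Gamma|>\gamma\sigma/2)\le C\sqrt\gamma.\tag{8}$$

In case (a), $Mu=0$, so $\Gamma=0$. Take $\gamma=\tau^{2/5}$.

In case (b), passing from $F$ to $\mathcal F(\zeta)$ shifts each feature vector by at most $\|Mu\|\le1$. The absolute values of the coefficients in $F$ sum to at most $8$. Hence $|\Gamma|\le24\|W\|\|Mu\|$. Some $|\kappa_{ij}|$ is at least $n^{-2}$, and $\sqrt{2k}\le n$. Therefore
$$\sigma\ge n^{-2}\|\Omega\|_{HS}\ge n^{-3}\operatorname{Tr}\Omega\ge n^{-3-\gamma_0}\|W\|\operatorname{Var}_\varrho\Phi .$$
So $|\Gamma|\le\gamma\sigma/2$ for $\gamma=\tau^{2/5}\ge1/n$.

In case (c), let $\chi=n\Delta/(2k)$. We may assume $\sqrt l\chi\le1$, since otherwise the claim is trivial. On $\mathcal V$ we have $\mathbb E\,u\otimes u\preceq(\chi/\nu)I$. By Cauchy–Schwarz and $|I|\le8\nu$, the first and third terms of $\Gamma$ have second moments at most $C\chi\sigma^2$. Since $\Omega$ has rank at most $l$,
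$$\mathbb E|\langle u,\Omega u\rangle|\le(\chi/\nu)\sqrt l\,\|\Omega\|_{HS}.$$
The second term thus has mean absolute value at most $8\sqrt l\chi\sigma$. Altogether $\mathbb E|\Gamma|\le C(\sqrt l\chi)^{1/2}\sigma$, and (8) holds with $\gamma=\max\{\tau^{2/5},(\sqrt l\chi)^{1/3}\}$.

*Step 5: conclusion.* By (6), (7) and (8), the indicators of $\{F\le0\}$ and $\{F'\le0\}$ differ with probability at most
$$C(\sqrt\gamma+\tau/\gamma^2)\le C\sqrt\gamma .$$
Let $p_W'$ be the p-value computed from $U'$ with the same permutations. Then $\mathbb E|p_W-p_W'|\le C\sqrt\gamma$. Since $p_W'$ is a valid p-value,
$$\mathbb P(p_W\le\alpha/m)\le\mathbb P(p_W'\le\alpha/m+\gamma^{1/4})+C\gamma^{1/4}\le\alpha/m+C\gamma^{1/4}.$$
Sum over the $m$ weights, and note that $\tau^{1/10}=\Delta^{c_\theta}$. ∎

**Proposition A.3.** *Given $C_1$ and $\delta$, there is a constant $C$ with the following property. Suppose $n\lambda\ge C\log n$, $\Delta\ge C(\lambda^{2\theta}+\sqrt D/n)$ and $B\ge2/\alpha$. For each $(P,Q)\in\mathcal P_\Delta$ there is $h\in\mathcal H$ such that the spectral regularized test has power at least $1-\delta/2$ whenever its feature map is $C_1$-adequate for $(R,h)$.*

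*Proof.* Let $t=8C_1\lambda$, and let $u_0$ be the projection of $u$ onto the eigenspaces of $\mathcal T$ with eigenvalues at least $t$. Then $\|u-u_0\|^2\le t^{2\theta}$. Also $u_0=\mathfrak Ih$ for some $h$ with $\|h\|_{\mathcal H}^2\le\|u\|^2/t$.

Let $\Phi$ be adequate for $(R,h)$. The statistic is unchanged by adding a constant vector to $\Phi$, so we work with $\bar\Phi=\Phi-\int\Phi\,dR$. Let $\Sigma$ be its covariance, and let $\mathbf m=\int\bar\Phi u\,dR$. Completing the square gives
$$\mathbf m^\top(\Sigma+\lambda I)^{-1}\mathbf m=\|u\|^2-\min_w\big\{\|u-w^\top\bar\Phi\|^2+\lambda\|w\|^2\big\}.$$
By (2), the minimum is at most $2t^{2\theta}+2C_1\lambda\|u\|^2/t\le\|u\|^2/2$. The first part of (2) gives $\operatorname{Tr}[(\Sigma+\lambda I)^{-1}\Sigma]\le2C_1D$.

Apply (T5) to $y_i=(\Sigma+\lambda I)^{-1/2}\bar\Phi(Z_i)$, with $b=36/\lambda$. Their average $\bar y$ satisfies $\mathbb E\|\bar y\|^2\le36/(n\lambda)$. It follows that, with probability at least $1-\delta/4$,
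$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).$$
Condition on such $Z_1,\dots,Z_n$. Then $W$ lies between two constant multiples of $(\Sigma+\lambda I)^{-1}$.

Write $W^{1/2}\bar\Phi(U_i)=s_iv+\zeta_i$, where $v=W^{1/2}\mathbf m$, so that $\|v\|^2\ge c\|u\|^2$. The $\zeta_i$ are independent and centered. Since $P,Q\le2R$, their covariances are dominated by $2W^{1/2}\Sigma W^{1/2}$. This matrix has operator norm at most $C$ and squared Hilbert–Schmidt norm at most $CD$.

Using $|\kappa(\pm1)|\le2/n^2$, we obtain, for every fixed $\varepsilon$,
$$\mathbb E\hat\eta_W(\varepsilon)=\|v\|^2\sum_{i\ne j}\kappa(\varepsilon_i\varepsilon_j)s_is_j,\qquad\operatorname{Var}\hat\eta_W(\varepsilon)\le C\Big(\frac{\|v\|^2}n+\frac D{n^2}\Big).$$
The sum equals $4$ for $\varepsilon=s$. In general, its absolute value is at most $n^{-2}(\sum_i\varepsilon_is_i)^2+C/n$, which has mean at most $C/n$ for random $\varepsilon$. By the inequalities of Markov and Chebyshev,
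$$\mathbb P\big(\hat\eta_W(\varepsilon)\ge\hat\eta_W(s)\big)\le C\Big(\frac1n+\frac1{n\Delta}+\frac D{n^2\Delta^2}\Big).$$
This is at most $\alpha\delta/8$ when the constant in the hypotheses is large enough.

If the test accepts, more than $\alpha(B+1)-1\ge\alpha B/2$ permuted statistics are at least $\hat\eta_W(s)$. By Markov's inequality, this has probability at most $\delta/4$. ∎

**Lemma A.4.** *Let $\mathcal Z$ be finite, $H=\log(|\mathcal Z|+1)$, $\delta\in(0,1)$ and $l\ge C\delta^{-1}D(1+H/J)$. There are maps $\phi_1,\dots,\phi_J:\mathcal Z\to\mathbb R^l$ with the following property. For every distribution $R'$ on $\mathcal Z$ satisfying (4), and every $h\in\mathcal H$, at least $(1-\delta)J$ of the maps are $C_1$-adequate for $(R',h)$. The constant $C_1$ depends only on $\delta$ and the constant in (4).*

*Proof.* For $S\subset\mathcal Z$, let $V_S$ be the span of $\{\psi(z):z\in S\}$, and let $\Pi_S$ be the projection onto it.

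*Step 1: the maps.* Let $G_1,\dots,G_J:V_{\mathcal Z}\to\mathbb R^l$ have independent $N(0,1/l)$ entries in an orthonormal basis. Put $p=3D+1$ and
$$e_j(S)=\sup\big\{\big|\|G_jv\|-1\big|:v\in V_S,\ \|v\|=1\big\}.$$
For $|S|\le p$, (T3) shows that $Y_j=(\sqrt l\,e_j(S)-\sqrt p)_+^2$ satisfies $\mathbb Ee^{Y_j/4}\le3$.

There are at most $e^{pH}$ such sets $S$. So, with positive probability, $\sum_jY_j\le4(J\log3+pH+1)$ for all of them. Fix such a realization. The assumption on $l$ then gives
$$\frac1J\sum_je_j(S)^2\le\frac\delta{100}\qquad\text{whenever }|S|\le p.\tag{9}$$
Let $\phi_j(z)$ be the nearest point to $G_j\psi(z)$ in the centered ball of radius $3$.

*Step 2: choice of an interpolation set.* Fix $R'$ and $h$. By homogeneity, assume $\|h\|_{\mathcal H}=1$. Apply (T4) to the matrix with columns $\sqrt{R'(z)}\,\psi(z)$. By (4), there is a nonempty set $S_0$ with $|S_0|\le2D+1$ and
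$$\int\|\psi-\Pi_{S_0}\psi\|^2dR'\le CD\lambda.\tag{10}$$

Define the interpolation cost
$$q_j(S)=\min\big\{\|w\|^2:w^\top G_j\psi(z)=h(z)\text{ for all }z\in S\big\},$$
which is $+\infty$ if no such $w$ exists. Define the potential
$$\Psi_j(S)=\min\{q_j(S),3\}+\|G_j\Pi_S\|^2 .$$
Both terms are nondecreasing in $S$. By (9), the average of $\Psi_j(S)$ over $j$ is at most $6$ when $|S|\le p$.

Starting from $S_0$, add a point as long as some point raises this average by more than $6/D$. Fewer than $D$ additions are possible. We end with a set $S\supset S_0$, $|S|\le3D$, whose increments $\iota_j(z)=\Psi_j(S\cup\{z\})-\Psi_j(S)\ge0$ satisfy
$$\frac1J\sum_j\iota_j(z)\le\frac6D\qquad\text{for every }z\in\mathcal Z.\tag{11}$$

*Step 3: increments control errors.* Call $j$ *regular* if $e_j(S)\le1/5$. By (9), at most $\delta J/4$ indices are not regular. For regular $j$, the minimizer $w_j$ in $q_j(S)$ exists, lies in $G_jV_S$, and has $\|w_j\|\le5/4$.

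Write $\psi(z)=\Pi_S\psi(z)+b_zv_z$, where $0\le b_z\le1$ and $v_z\perp V_S$ is a unit vector. If $b_z=0$, take $v_z=0$. The vector $G_j\Pi_S\psi(z)$ has norm at most $1.2$, and projection onto a ball is a contraction. Hence
$$\|\phi_j(z)-G_j\Pi_S\psi(z)\|\le b_z\|G_jv_z\|.\tag{12}$$
Since $w_j$ interpolates $h$ on $S$, the error $r_j(z)=|h(z)-w_j^\top\phi_j(z)|$ is at most $b_z(1+\frac54\|G_jv_z\|)$. We claim that
$$r_j(z)^2\le8\,b_z^2\,\iota_j(z).\tag{13}$$
There are three cases.

- Suppose $\|G_jv_z\|>1.8$. The second term of the potential gives $\iota_j(z)\ge\|G_jv_z\|^2-1.44\ge\frac12\|G_jv_z\|^2$. Also $r_j(z)\le2b_z\|G_jv_z\|$.

- Suppose $\|G_jv_z\|\le1.8$ and $q_j(S\cup\{z\})\ge3$. Then $\iota_j(z)\ge3-25/16>1.4$, and $r_j(z)\le3.25\,b_z$.

- Suppose $\|G_jv_z\|\le1.8$ and $q_j(S\cup\{z\})<3$, with minimizer $w'$. Here $\|G_j\psi(z)\|\le3$, so $\phi_j(z)=G_j\psi(z)$. The vector $w'-w_j$ is orthogonal to $G_jV_S$, which contains $w_j$. Hence $\iota_j(z)\ge\|w'-w_j\|^2$, and
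$$r_j(z)=b_z|(w'-w_j)^\top G_jv_z|\le1.8\,b_z\|w'-w_j\| .$$

In each case, (13) follows.

*Step 4: averaging.* Since $S\supset S_0$, (10) gives $\int b_z^2\,dR'\le CD\lambda$. By (11) and (13),
$$\frac1J\sum_{j\text{ regular}}\int r_j^2\,dR'\le\frac{48}D\int b_z^2\,dR'\le C\lambda .$$
By (12), and by (9) applied to $S\cup\{z\}$,
$$\frac1J\sum_{j\text{ regular}}\int\operatorname{dist}^2(\phi_j,G_jV_S)\,dR'\le3\int b_z^2\,dR'\le CD\lambda .$$
Apply Markov's inequality to both averages, discarding at most $\delta J/4$ indices each time. Every remaining regular index satisfies (2) under $R'$, with $V=G_jV_S$ and $w=w_j$. ∎
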